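# FINITE EXPECTED LENGTH OF STNADAM UNDER A LOGARITHMIC STEP-SIZE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study STNAdam, a two-track variance-reduced version of Adam, on nonconvex composite finite sums. For every coercive semialgebraic objective, we give a constant-parameter condition under which both tracks have finite expected length. They converge to the same stationary point, almost surely and in mean. The limiting objective value may be random, the momentum may be any number in $[0,1)$, and the regularizer need not be weakly convex. For SARAH, SAGA and SVRG, the Kurdyka-Łojasiewicz exponent $\vartheta$ enters the step size only through $\log\frac1{1-\vartheta}$. For SARAH, a lower bound shows that a uniform length estimate requires this dependence, up to an iterated logarithm. We also obtain the gradient complexity $\widetilde O(N+\sqrt N\delta^{-(2-1/\vartheta)})$ for reaching a $\delta$-stationary point, with saddle points and nonglobal minimizers allowed.

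## 1 INTRODUCTION

Adam (Kingma & Ba, 2014) combines momentum with an adaptive learning rate. On finite sums, variance reduction allows such methods to run without a decaying step size. The STNAdam paper (Anonymous, n.d.) joins these ideas and adds a second, extrapolated sequence of iterates. Its main theorem asserts finite expected length and convergence in expectation for coercive semialgebraic objectives with a weakly convex regularizer.

Two steps of that proof cannot be used. Its Lemma 2 makes the squared momenta summable, which fails for $f(x)=x$ constrained to $[0,1]$. Its Lemma 5 passes from the pointwise Kurdyka-Łojasiewicz (KŁ) inequality to one in expectation, an implication that Zhang (2026) has shown can fail. The underlying difficulty is that a random trajectory may cross a critical level many times, and different trajectories may end at different levels.

In this paper, we prove a stronger and quantitative form of the theorem for

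$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+g(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

Here each $\nabla f_i$ is $L$-Lipschitz, and $g$ is proper and lower semicontinuous (l.s.c.). We write $s(x)=\operatorname{dist}(0,\partial\Phi(x))$, where $\partial$ is the limiting subdifferential.

### 1.1 RELATED WORK

We group the relevant results by the kind of guarantee they provide.

**Deterministic methods**: Bolte et al. (2014) derived finite length from sufficient decrease and the KŁ inequality. Josz (2023) bounded the length of gradient sequences uniformly over bounded regions, across finitely many critical values. We follow his use of a two-sided inequality at all critical levels. The nonsmooth form of that inequality is due to Bolte et al. (2007).

**Convergence of stochastic iterates**: Driggs et al. (2021) introduced the abstract estimator condition and the expected-KŁ argument that the STNAdam analysis follows. Fest et al. (2023) developed a KŁ framework for processes whose Lyapunov values eventually stay above their limit. The closest result is that of Zhang (2026), who proved almost sure finite length for variance-reduced momentum methods, provided that the limiting objective value is deterministic. That result covers general KŁ functions and manifold constraints. We use power-type inequalities and higher moments of the estimator, but we assume nothing about the limit and we bound the expected length.

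**Gradient complexity**: The order $N+\sqrt N\delta^{-2}$ is optimal for general smooth finite sums (Fang et al., 2018; Li et al., 2021). Fatkhullin et al. (2022) obtained faster rates under a global KŁ inequality, which forces every stationary point to be a global minimizer.

### 1.2 OUR CONTRIBUTIONS

(i) **Finite expected length at logarithmic cost**: Theorem 1 gives almost sure convergence and an explicit bound on the expected length of both tracks. With $q=\log_2\frac2{1-\vartheta}$, the exponent costs a factor $q$ in the usual SARAH step size, and $q^{3/2}$ for SAGA and SVRG. The restrictions $\mu<1/\sqrt2$ and weak convexity of $g$ in the STNAdam paper are removed.

(ii) **A rate in the presence of saddle points**: Theorem 2 bounds the expected number of iterates with $s(x^k)>\delta$ over the entire run. Up to logarithms, the resulting complexity has the order obtained by Fatkhullin et al. (2022) under their global inequality.

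(iii) **A nearly matching lower bound**: For SARAH with batch size one and refresh probability $1/2$, the threshold for a uniform length bound lies between constant multiples of $1/(Lq)$ and $(\log q)/(Lq)$ (Theorem 3).

Section 2 describes the method and Section 3 its convergence analysis. Section 4 states the lower bound, and Section 5 concludes. All proofs are in the appendix.

## 2 THE METHOD

The iteration is that of the STNAdam paper. Let $\mathcal P_g(x,y,t)$ be a fixed measurable choice of minimizer of $u\mapsto g(u)+\langle y,u\rangle+\|u-x\|^2/(2t)$.

---

**Algorithm 1** STNAdam

**Input**: $\widetilde x^0=x^0\in\operatorname{dom}g$; $\varpi^0=0$, $\pi_0=0$; $\mu,\nu\in[0,1)$; $\alpha,\varepsilon>0$. For $k=0,1,\dots$:

1. Draw an estimate $v^k$ of $\nabla f(x^k)$, and select $\gamma_{k+1},\lambda_{k+1},\alpha_{k+1}$.
2. Set $\varpi^{k+1}=\mu\varpi^k+(1-\mu)v^k$ and $\pi_{k+1}=\nu\pi_k+(1-\nu)\|v^k\|^2$.
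3. Set $\widehat\varpi^{k+1}=\frac{\varpi^{k+1}}{1-\mu^{k+1}}$, $\ \widehat\pi_{k+1}=\frac{\pi_{k+1}}{1-\nu^{k+1}}$ and $\widetilde\varpi^{k+1}=\gamma_{k+1}\widehat\varpi^{k+1}+(1-\gamma_{k+1})v^k$.
4. With $\eta_k=\alpha/(\sqrt{\widehat\pi_{k+1}}+\varepsilon)$ and $a_k=\alpha_{k+1}/\alpha$, update
$$x^{k+1}=\mathcal P_g(x^k,\widehat\varpi^{k+1},\eta_k),$$
$$\overline x^{k+1}=\lambda_{k+1}x^k+(1-\lambda_{k+1})\widetilde x^k,\qquad \widetilde x^{k+1}=\mathcal P_g(\overline x^{k+1},\widetilde\varpi^{k+1},a_k\eta_k).$$

---

We take $x^0$ deterministic and write

$$\eta=\alpha/\varepsilon\ge\eta_k,\qquad \Delta_k=\|x^{k+1}-x^k\|,\quad\Delta_{-1}=0,\qquad e_k=\|v^k-\nabla f(x^k)\|.$$

Let $\mathcal F_k$ be the history before $v^k$ is drawn, and $\mathbb E_k$ the corresponding conditional expectation.

**Variance-reduced gradient estimator**: We use a higher-moment version of the condition of Driggs et al. (2021).

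**Definition 1.** The estimator has *order* $q\ge1$, with constants $V>0$ and $\rho\in(0,1]$, if there are $\mathcal F_k$-measurable variables $\Upsilon_k\ge0$, with $\Upsilon_0=0$, such that $X_k=\Upsilon_k+V\Delta_{k-1}^2$ satisfies

$$\mathbb E_ke_k^{2q}\le X_k^q,\qquad \mathbb E_k\Upsilon_{k+1}^q\le(1-\rho)X_k^q. \tag{2}$$

In the following examples, $B_k$ is a fresh uniform subset of $\{1,\dots,N\}$ of size $b$, and $v^0=\nabla f(x^0)$.

- SARAH (Nguyen et al., 2017), in loopless form. With probability $p$, *refresh*, that is, set $v^k=\nabla f(x^k)$. Otherwise set $v^k=v^{k-1}+\frac1b\sum_{i\in B_k}(\nabla f_i(x^k)-\nabla f_i(x^{k-1}))$.
- SAGA (Defazio et al., 2014). Set $v^k=\frac1b\sum_{i\in B_k}(\nabla f_i(x^k)-\nabla f_i(\varphi_i^k))+\frac1N\sum_i\nabla f_i(\varphi_i^k)$, with $\varphi_i^0=x^0$. Then replace $\varphi_i^k$ by $x^k$ for $i\in B_k$. Here we put $p=b/N$.
- SVRG, in loopless form (Kovalev et al., 2020). Use the same formula, but replace all the $\varphi_i^k$ by $x^k$ together, with probability $p$.

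**Lemma 1.** *These estimators have every order $q\ge1$. For SARAH one can take $(V,\rho)=(8qL^2/b,\ p)$. For SAGA and SVRG one can take $(V,\rho)=(24q^2L^2/(bp),\ p/2)$.*

**Choice of parameters**: We fix an order $q\ge2$ and require

$$\eta\max\Big\{8L,\ 32\sqrt{qV/\rho}\Big\}\le1-\mu. \tag{3}$$

The parameters $\gamma_{k+1}\in[0,1]$, $\lambda_{k+1}\in[\underline\lambda,1]$ and $a_k\in(0,\overline a]$ may be random. We require one of the following.

- **(a)** $g+\frac\tau2\|\cdot\|^2$ is convex for some $\tau\ge0$, and $\underline\lambda>\overline a\eta\tau$. Put $M=1/(1-\overline a\eta\tau)$.
- **(b)** $\underline\lambda>(1+\overline a)/2$, with no further condition on $g$. Put $M=2/(1-\overline a)$.

In both cases $M(1-\underline\lambda)<1$. Case (b) admits the $\ell_0$ and $\ell_{1/2}$ penalties and nonconvex constraints.

## 3 CONVERGENCE ANALYSIS

Throughout this section, (2), (3), one of (a) and (b), and the following two assumptions are in force.

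**Assumption 1.** *$\Phi$ is coercive.* We normalize $\min\Phi=0$ and put $F=\Phi(x^0)$.

Since $g\ge-f$, proximal steps shorter than $1/L$ are well defined. In case (a), the second subproblem is strongly convex.

**Assumption 2.** *There are a finite nonempty set $\mathcal V\subset[0,\infty)$ and constants $c>0$, $\vartheta\in[\frac12,1)$, $\varsigma\ge0$ such that, on $\operatorname{dom}\Phi$,*

$$s(x)\ge\frac{c\,h(x)^\vartheta}{(1+\Phi(x))^\varsigma},\qquad h(x):=\min\{1,\operatorname{dist}(\Phi(x),\mathcal V)\}. \tag{4}$$

The exponent $\vartheta$ applies on both sides of every level in $\mathcal V$. Lemma 5 shows that Assumption 2 is automatic for semialgebraic objectives.

Define

$$\kappa=2^{1-q},\qquad\beta=\frac\rho{2q},\qquad T=\frac3{1-\mu}+\frac8{\kappa\rho},\qquad K=2F+\frac{4|\mathcal V|F^\kappa}\kappa.$$

Starting from $y_0=S_0=0$, let

$$y_{k+1}=\mu y_k+e_k+L\Delta_k,\qquad S_{k+1}=(1-\beta)S_k+\Delta_k^2.$$

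Our energy sequence is

$$G_k=\Phi(x^k)+\frac{2\eta\mu}{1-\mu}y_k^2+\frac{S_k}{16\eta}.$$

> **Step 1.** We show that the energy decreases on every path, apart from a remainder $R_k$. The remainder is paid from a reserve $W_k$, which receives a fraction of the decrease that is exponentially small in $q$.

**Lemma 2.** *There are nonnegative integrable variables $D_k,R_k,W_k',W_k$, with $W_k$ measurable for $\mathcal F_k$ and $W_0=0$, such that:*

(i) $G_{k+1}\le G_k-D_k+R_k$, $\quad W_{k+1}\le W_k'+\frac{\kappa^2}8D_k$, $\quad\mathbb E_k[R_k+W_k']\le W_k$;

(ii) $D_k\ge\frac{\Delta_k^2}{8\eta_k}+\eta y_{k+1}^2$ *and* $G_{k+1}-\Phi(x^{k+1})+\frac2\kappa W_k'+D_k\le TD_k$;

(iii) $\mathbb E\sum_kD_k\le2F$, *and* $\sup_k\Phi(x^k)<\infty$ *almost surely (a.s.).*

> **Step 2.** We bound the decrease that takes place near the critical levels, however often they are crossed.

**Lemma 3.** [Weighted decrease] *Let $J_k=D_k\,(h(x^{k+1})+TD_k)^{\kappa-1}$, with $J_k=0$ if $D_k=0$. Then $\mathbb E\sum_kJ_k\le K$.*

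> **Step 3.** We control the subgradients and the second track by $\ell_k:=\Delta_k+\eta_ky_{k+1}$.

The quantity to be bounded is

$$\mathcal L=\sum_{k\ge0}\Big(\|\widetilde x^{k+1}-\widetilde x^k\|+\|x^{k+1}-x^k\|+\|\widetilde x^k-x^k\|\Big).$$

**Lemma 4.** [Subgradient and tracking bounds] *We have*

$$s(x^{k+1})\le\frac{\ell_k}{\eta_k},\qquad\frac{\ell_k^2}{\eta_k}\le9\Big(\frac{\Delta_k^2}{8\eta_k}+\eta y_{k+1}^2\Big)\le9D_k. \tag{5}$$

*Moreover, $\mathcal L\le C_0\sum_k\ell_k$, where $C_0=2+\frac{3M(1+2\overline a)}{1-M(1-\underline\lambda)}$.*

> **Step 4.** We apply the KŁ inequality pointwise and obtain finite length.

**Lemma 5.** [KŁ inequality] *Every proper, l.s.c., coercive semialgebraic $\Phi$ satisfies Assumption 2. If $\|x\|/(1+\Phi(x))$ is bounded on $\operatorname{dom}\Phi$, one can take $\varsigma=0$.*

**Theorem 1.** *Suppose that $q\ge\log_2\frac2{1-\vartheta}$.*

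(i) *Almost surely, $\mathcal L<\infty$, and $x^k$ and $\widetilde x^k$ converge to the same point $x^*$, with $0\in\partial\Phi(x^*)$.*

(ii) *Suppose also that $q\ge2(1+\varsigma)$ and $8\eta\sqrt{(1+\varsigma)qV/\rho}\le1-\mu$. Both conditions are automatic if $\varsigma=0$. Then*

$$\mathbb E\mathcal L\le C_0\left[\Big(\frac{18(2+\max\mathcal V)^\varsigma}{c}+9\sqrt{\eta T}\Big)K+\frac9c(1+3F)^{1+\varsigma}\right], \tag{6}$$

*and $\mathbb E\sup_{j\ge k}\|\widetilde x^j-x^*\|\to0$.*

**Remark 1.** By Lemma 1, condition (3) holds if

$$\frac{\eta L}{1-\mu}\le\min\Big\{\frac18,\frac{\sqrt{bp}}{91q}\Big\}\ \ \text{(SARAH)},\qquad \frac{\eta L}{1-\mu}\le\min\Big\{\frac18,\frac{p\sqrt b}{222q^{3/2}}\Big\}\ \ \text{(SAGA, SVRG)}.$$

The dependence on $b$ and $p$ is the usual one from complexity analysis.

> **Step 5.** We count the iterates that are not approximately stationary.

**Theorem 2.** *Suppose that $\varsigma=0$ and $\|\nabla f\|\le\Gamma$ on $\operatorname{dom}g$. Put $\underline\eta=\alpha/(2(\Gamma+\varepsilon))$. For every $\delta>0$,*

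$$\mathbb E\,\#\{k\ge1:s(x^k)>\delta\}\le K\left[\frac{18}{\underline\eta c^2}\Big(\frac c\delta\Big)^{2-\frac{1-\kappa}\vartheta}+2T\Big(\frac9{T\underline\eta\delta^2}\Big)^\kappa\right]+\frac{2F}{(1-\nu)\eta(\Gamma+\varepsilon)^2}. \tag{7}$$

*In particular, let $\delta\le e^{-2}$ and use SARAH with*

$$b=\lceil\sqrt N\rceil,\qquad p=\frac bN,\qquad q=\log_2\Big(2\log\frac1\delta\Big),\qquad\eta=\frac{1-\mu}{91qL}.$$

*Then the expected number of component gradients computed until $s(x^k)\le\delta$ is*

$$O\Big(N\log^2\tfrac1\delta+\sqrt N\,\delta^{-(2-1/\vartheta)}\log\tfrac1\delta\,\log\log\tfrac1\delta\Big).$$

*The implied constant depends only on $L,F,c,|\mathcal V|,\Gamma,\mu,\nu,\varepsilon$.*

**Remark 2.** These parameters do not depend on $\vartheta$, and $2-1/\vartheta<1$. The hypotheses hold for every semialgebraic $\Phi$ with bounded domain.

Theorem 2 takes the place of the last-iterate rates stated in the STNAdam paper, which we do not prove. Such rates cannot be uniform in $x^0$, since a run started near a local maximizer can take arbitrarily long to leave it.

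## 4 A LOWER BOUND

The bound (6) depends on the problem only through the constants in our assumptions. No such bound survives if the logarithm is dropped from the step size.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<L\le1/100$ and*

$$\log\frac1{1-\vartheta}\ge\frac CL\log\frac1L.$$

*Run STNAdam-SARAH with $b=1$, $p=1/2$, $\mu=\nu=0$ and $\alpha=\varepsilon=1$. Then $\mathbb E\sum_k\Delta_k$ is unbounded over a family of semialgebraic problems with $N=d=2$. These problems share the constants $L,c,\vartheta$ and satisfy $\varsigma=0$, $|\mathcal V|=2$, $F\le1$ and $\operatorname{dom}g\subset[0,1]^2$.*

Put $q=\log_2\frac2{1-\vartheta}$. For this estimator, Theorem 1 gives a uniform bound when $\eta L\le1/(129q)$. For large $q$, Theorem 3 excludes one when $\eta L$ is a sufficiently large constant multiple of $(\log q)/q$.

## 5 CONCLUDING REMARKS

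STNAdam has finite expected length on coercive semialgebraic problems, and the KŁ exponent affects the admissible step size only logarithmically. Our step-size condition is on the cap $\alpha/\varepsilon$, and it replaces the iterate-dependent intervals of the STNAdam paper. The lower bound concerns uniform estimates and uses a nonconvex constraint. It does not decide whether the logarithm is needed for a fixed problem with weakly convex $g$.

# A APPENDIX

Section A.1 proves Lemmas 1–5. Sections A.2, A.3 and A.4 prove Theorems 1, 2 and 3. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable or vector.

## A.1 LEMMAS FOR THE CONVERGENCE ANALYSIS

**Proof of Lemma 1.** Let $r=2q$. For bounded random vectors with $\mathbb E[Y\mid X]=0$, we use the standard smoothness inequality (cf. Pinelis, 1994)

$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2.$$

To verify it, put $\psi(t)=\iota+\mathbb E\|X+tY\|^r$ with $\iota>0$. Then $\psi'(0)=0$, and Hölder's inequality gives $\psi''\le r(r-1)\psi^{1-2/r}\|Y\|_r^2$. Hence $(\psi^{2/r})''\le2(r-1)\|Y\|_r^2$. Integrate twice and let $\iota\to0$.

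Now fix a vector $u$ and vectors $z_1,\dots,z_N$ with mean $\overline z$. Applying the inequality $b$ times gives, for sampling with replacement,

$$\Big\|u+\frac1b\sum_{i\in B}(z_i-\overline z)\Big\|_{2q}^2\le\|u\|^2+\frac{8q}b\Big(\frac1N\sum_i\|z_i\|^{2q}\Big)^{1/q}. \tag{A.1}$$

The bound also holds without replacement, by the comparison of Hoeffding (1963). Indeed, complete the distinct sampled indices uniformly to a set of size $b$. Given this set, the expected sample mean is the mean over the set, so Jensen's inequality applies.

For SARAH, take $\Upsilon_k=e_{k-1}^2$ for $k\ge1$. Apply (A.1) with $u=v^{k-1}-\nabla f(x^{k-1})$ and $z_i=\nabla f_i(x^k)-\nabla f_i(x^{k-1})$. This gives $\mathbb E_ke_k^{2q}\le(1-p)X_k^q$, which implies (2).

For SAGA and SVRG, put $x^{-1}=x^0$ and

$$P_k^{2q}=\frac1N\sum_i\|x^k-\varphi_i^k\|^{2q},\qquad Q_k^{2q}=\frac1N\sum_i\|x^{k-1}-\varphi_i^k\|^{2q}.$$

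Then $P_k\le Q_k+\Delta_{k-1}$ and $\mathbb E_kQ_{k+1}^{2q}=(1-p)P_k^{2q}$. Let $t=p/(2q)$ and $\Upsilon_k=8qL^2(1+t)Q_k^2/b$. Since $1+1/t\le3q/p$, we have $8qL^2P_k^2/b\le X_k$.

The first part of (2) now follows from (A.1) with $u=0$. The second follows from $(1+t)^q(1-p)\le e^{p/2}(1-p)\le1-p/2$. ∎

**Proof of Lemma 2.** We have $\widehat\varpi^1=v^0$. For $k\ge1$,

$$\widehat\varpi^{k+1}=\mu_k\widehat\varpi^k+(1-\mu_k)v^k,\qquad\mu_k=\frac{\mu(1-\mu^k)}{1-\mu^{k+1}}\in[0,\mu].$$

By induction,

$$\|\widehat\varpi^{k+1}-\nabla f(x^k)\|\le\mu y_k+e_k,\qquad\|\widehat\varpi^{k+1}-\nabla f(x^{k+1})\|\le y_{k+1}. \tag{A.2}$$

Compare $x^{k+1}$ with $x^k$ in the first proximal problem and use the smoothness of $f$:

$$\Phi(x^{k+1})-\Phi(x^k)\le-\frac{\Delta_k^2}{2\eta_k}+y_{k+1}\Delta_k\le-\frac{\Delta_k^2}{4\eta_k}+\eta y_{k+1}^2.$$

Put $A=4\eta/(1-\mu)^2$. Condition (3) gives

$$AL^2\le\frac1{16\eta},\qquad4AV\le\frac\beta{32\eta}. \tag{A.3}$$

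By convexity, $y_{k+1}^2\le\mu y_k^2+\frac2{1-\mu}(e_k^2+L^2\Delta_k^2)$. Multiply this by $2\eta/(1-\mu)$ and add it to the descent inequality. With $\Psi_k=\Phi(x^k)+\frac{2\eta\mu}{1-\mu}y_k^2$, we obtain

$$\Psi_{k+1}\le\Psi_k-\frac{3\Delta_k^2}{16\eta_k}-\eta y_{k+1}^2+Ae_k^2. \tag{A.4}$$

Let $\Pi(u,w)=u^q/(4Vw)^{q-1}$ for $u\ge0$, $w>0$, and let $\Pi(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. Induction in (2) shows that $X_k=e_k=\Upsilon_{k+1}=0$ a.s. on $\{S_k=0\}$. We may therefore define

$$Z_k=\Pi(X_k,S_k),\qquad Z_k'=\Pi(\Upsilon_{k+1},(1-\beta)S_k).$$

Considering whether $e_k^2$ exceeds $4VS_k$, and using (2), we get

$$e_k^2\le4VS_k+\Pi(e_k^2,S_k),\qquad\mathbb E_k\Pi(e_k^2,S_k)\le Z_k. \tag{A.5}$$

We have $(1-\beta)^{q-1}\ge1-\rho/2$ and $1-\rho\le(1-\rho/2)^2$. Hence (2) and subadditivity give

$$\mathbb E_kZ_k'\le(1-\rho/2)Z_k,\qquad Z_{k+1}\le Z_k'+\Pi(V\Delta_k^2,\Delta_k^2)=Z_k'+\kappa^2V\Delta_k^2. \tag{A.6}$$

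Now set

$$W_k=\frac{4A}\rho Z_k,\qquad W_k'=\frac{4A}\rho Z_k',\qquad R_k=A\big(\Pi(e_k^2,S_k)+Z_k'\big),$$

$$D_k=\frac{\Delta_k^2}{8\eta_k}+\eta y_{k+1}^2+\frac{\beta S_k}{32\eta}+AZ_k'.$$

(i) Add $(S_{k+1}-S_k)/(16\eta)$ to (A.4), and use (A.3) and (A.5). This gives the first inequality. The second follows from (A.6) and $4AV/\rho\le1/(64\eta)$. For the third,

$$\mathbb E_k[R_k+W_k']\le2AZ_k+\frac{4A}\rho\Big(1-\frac\rho2\Big)Z_k=W_k.$$

(ii) The first claim is immediate. The quantity $G_{k+1}-\Phi(x^{k+1})+2W_k'/\kappa$ is at most the sum of the four terms of $D_k$ with respective weights

$$\frac12,\qquad\frac2{1-\mu},\qquad\frac{4q}\rho,\qquad\frac8{\kappa\rho}.$$

Since $q\le2/\kappa$, each weight is at most $T-1$.

(iii) By (i), $\mathbb E_k[G_{k+1}+W_{k+1}+D_k/2]\le G_k+W_k$, and $G_0+W_0=F$. This gives integrability and $\mathbb E\sum_kD_k\le2F$. The nonnegative supermartingale $G_k+W_k$ is a.s. bounded, and it dominates $\Phi(x^k)$. ∎

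**Proof of Lemma 3.** We use a special function of two variables, in the manner of Burkholder (1984). For $a\in\mathbb R$ and $w\ge0$, put

$$z=|a|+\frac{2w}\kappa,\qquad U(a,w)=\Big(a+\frac{2w}\kappa\Big)z^{\kappa-1},\qquad U(0,0)=0.$$

The function $U$ is continuous, and $|U|\le z^\kappa$. For $a\ge0$ it equals $z^\kappa$. For $a<0$ it equals $z^\kappa-2|a|z^{\kappa-1}$. In both cases it is concave in $w$.

For $a>0$ we have $U_a=\kappa z^{\kappa-1}$ and $U_w=2z^{\kappa-1}$. For $a<0$,

$$U_a=\Big(2-\kappa-2(1-\kappa)\frac{|a|}z\Big)z^{\kappa-1},\qquad U_w=\frac2\kappa\Big(\kappa+2(1-\kappa)\frac{|a|}z\Big)z^{\kappa-1}.$$

Thus, whenever $a\ne0$,

$$\kappa z^{\kappa-1}\le U_a\le U_w\le\frac4\kappa z^{\kappa-1},\qquad U_a-\frac{\kappa^2}8U_w\ge\frac\kappa2z^{\kappa-1}. \tag{A.7}$$

In particular, $U$ is nondecreasing in both variables, and $U(a+R,w)\le U(a,w+R)$ for $R\ge0$.

Fix $t\in\mathcal V$. Put $I_k(t)=D_k(|\Phi(x^{k+1})-t|+TD_k)^{\kappa-1}$, with value zero if $D_k=0$. Consider the segment

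$$u\mapsto\big(G_{k+1}-t+D_k-u,\ W_k'+\kappa^2u/8\big),\qquad0\le u\le D_k.$$

It meets $\{a=0\}$ at most once. By Lemma 2(ii), $z\le|\Phi(x^{k+1})-t|+TD_k$ along it. Integrating (A.7) and using Lemma 2(i), we obtain

$$\begin{aligned}U(G_{k+1}-t,W_{k+1})+\frac\kappa2I_k(t)&\le U(G_{k+1}+D_k-t,W_k')\\&\le U(G_k+R_k-t,W_k')\\&\le U(G_k-t,W_k'+R_k).\end{aligned}$$

By Jensen's inequality and Lemma 2(i), the conditional expectation of the last expression is at most $U(G_k-t,W_k)$. Also $U(G_k-t,W_k)\ge U(-t,0)$. Summing over $k$ gives

$$\frac\kappa2\,\mathbb E\sum_kI_k(t)\le U(F-t,0)-U(-t,0)\le2F^\kappa,$$

where we used $U(a,0)=\operatorname{sign}(a)|a|^\kappa$. Finally, $J_k\le D_k+\sum_{t\in\mathcal V}I_k(t)$, and Lemma 2(iii) completes the proof. ∎

**Proof of Lemma 4.** Optimality gives

$$\xi:=-\widehat\varpi^{k+1}-(x^{k+1}-x^k)/\eta_k\in\partial g(x^{k+1}).$$

The first part of (5) follows from (A.2), and the second from the Cauchy–Schwarz inequality.

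Put $u_k=\|\widetilde x^k-x^k\|$, $t=a_k\eta_k$, and

$$\begin{aligned}\omega&=t(\xi+\widetilde\varpi^{k+1})+x^{k+1}-\overline x^{k+1}\\&=(1-a_k)(x^{k+1}-x^k)-(1-\lambda_{k+1})(\widetilde x^k-x^k)+t(\widetilde\varpi^{k+1}-\widehat\varpi^{k+1}).\end{aligned}$$

By (A.2), $\|\widetilde\varpi^{k+1}-\widehat\varpi^{k+1}\|\le2y_{k+1}$. Hence $\|\omega\|\le(1-\underline\lambda)u_k+(1+2\overline a)\ell_k$.

We claim that $u_{k+1}\le M\|\omega\|$. In case (a), the second proximal objective is $(1/t-\tau)$-strongly convex and has the subgradient $\omega/t$ at $x^{k+1}$. This proves the claim.

In case (b), global minimality of $x^{k+1}$ gives, for every $x$,

$$g(x)\ge g(x^{k+1})+\langle\xi,x-x^{k+1}\rangle-\frac{\|x-x^{k+1}\|^2}{2\eta_k}.$$

Take $x=\widetilde x^{k+1}$ and compare the two points in the second proximal problem. This yields $\frac12(1-a_k)u_{k+1}^2\le\|\omega\|u_{k+1}$, and the claim follows again.

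Since $u_0=0$, summation gives

$$\sum_ku_k\le\frac{M(1+2\overline a)}{1-M(1-\underline\lambda)}\sum_k\ell_k.$$

It remains to use $\|\widetilde x^{k+1}-\widetilde x^k\|\le u_{k+1}+\Delta_k+u_k$. ∎

**Proof of Lemma 5.** We use two results of Bolte et al. (2007, Theorem 11 and Corollary 9) for an l.s.c. semialgebraic function $\Theta$.

- On any bounded semialgebraic set, $\operatorname{dist}(0,\partial\Theta(x))\ge1/\psi'(|\Theta(x)|)$ whenever $|\Theta(x)|$ is positive and small enough. Here $\psi$ is semialgebraic, continuous, strictly increasing and $C^1$ away from $0$, with $\psi(0)=0$.
- The domain has a finite semialgebraic stratification such that $\Theta$ is $C^1$ on each stratum. Every subgradient projects onto the gradient along the stratum.

The Puiseux expansion of $\psi$ gives $\psi'(u)=O(u^{-\theta})$ for some $\theta<1$. For each $t\ge0$, apply the first result to $\Phi-t$ on the bounded set $\{\Phi\le t+1\}$. We obtain $c_t>0$, $\vartheta_t\in[\frac12,1)$ and $r_t\in(0,1]$ with

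$$s(x)\ge c_t|\Phi(x)-t|^{\vartheta_t}\quad\text{whenever }|\Phi(x)-t|<r_t. \tag{A.8}$$

The function $\underline s(t)=\min\{1,\inf_{\Phi(x)=t}s(x)\}$ is semialgebraic, and its zeros are isolated by (A.8). Hence $\underline s(t)\ge c'(1+t)^{-\varsigma}$ for $t\ge t_1$, with suitable $c'>0$, $\varsigma\ge0$ and $t_1>0$.

Cover $[0,t_1]$ by finitely many intervals $(t-r_t,t+r_t)$, and let $\mathcal V$ be the set of their centers. Taking the largest exponent and the smallest constant gives (4).

If $\underline s(t)$ does not tend to zero as $t\to\infty$, we may take $\varsigma=0$. Otherwise, semialgebraic choice gives curves $x(t)$ and $\xi(t)\in\partial\Phi(x(t))$ with $\Phi(x(t))=t$ and $\xi(t)\to0$. For large $t$, the curve $x(t)$ is $C^1$ and lies in one stratum, so $1=\langle\xi(t),x'(t)\rangle$. Thus $\|x'(t)\|\to\infty$, and the Puiseux expansion gives $\|x(t)\|/t\to\infty$. This is excluded when $\|x\|/(1+\Phi(x))$ is bounded. ∎

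## A.2 PROOF OF THEOREM 1 (FINITE LENGTH AND CONVERGENCE)

Write $h_k=h(x^{k+1})$. If $D_k=0$, then $\ell_k=0$. If $D_k>0$, the definition of $J_k$ gives

$$J_k\ge\frac{D_k}{2h_k^{1-\kappa}}\quad\text{if }h_k\ge TD_k,\qquad J_k\ge\frac{(TD_k)^\kappa}{2T}\quad\text{if }h_k<TD_k. \tag{A.9}$$

Fix a level $\overline\Phi\ge0$, put $\overline c=c(1+\overline\Phi)^{-\varsigma}$, and suppose that $\Phi(x^{k+1})\le\overline\Phi$. The hypothesis on $q$ says that $\kappa\le1-\vartheta$, so $s(x^{k+1})\ge\overline c\,h_k^{1-\kappa}$.

In the first case of (A.9), inequality (5) gives

$$\ell_k\le\frac{9D_k}{s(x^{k+1})}\le\frac{18J_k}{\overline c}.$$

In the second case, we use $\sqrt u\le u^\kappa+u$ with $u=TD_k$ and get

$$\ell_k\le3\sqrt{\eta D_k}\le3\sqrt{\eta T}\,(2J_k+D_k).$$

Lemmas 2(iii) and 3 therefore imply

$$\mathbb E\sum_k\ell_k\mathbf 1\{\Phi(x^{k+1})\le\overline\Phi\}\le\Big(\frac{18}{\overline c}+9\sqrt{\eta T}\Big)K. \tag{A.10}$$

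(i) Apply (A.10) at every integer level. Since $\sup_k\Phi(x^k)<\infty$ a.s., we have $\sum_k\ell_k<\infty$ a.s. By Lemma 4, $\mathcal L<\infty$, so the tracks have a common limit $x^*$. It lies in $\operatorname{dom}\Phi$ by lower semicontinuity.

Since $D_k\to0$, we have $e_k\le y_{k+1}\to0$. Thus $v^k$ is bounded and $\inf_k\eta_k>0$. By (5), $s(x^k)\to0$.

Comparing $x^{k+1}$ with $x^*$ in the first proximal problem gives $\limsup_kg(x^k)\le g(x^*)$. Hence $\Phi(x^k)\to\Phi(x^*)$, and closedness of the limiting subdifferential gives $0\in\partial\Phi(x^*)$.

(ii) It remains to control the steps taken at high levels. Put $r=1+\varsigma\le q/2$. We first show that

$$\Big\|\sum_{k\le n}e_k^2\Big\|_r\le\frac{2rqV}\rho\Big\|\sum_{k<n}\Delta_k^2\Big\|_r. \tag{A.11}$$

Let $r',q'$ be the conjugate exponents. Take $\zeta\ge0$ with $\|\zeta\|_{r'}=1$, and set $\zeta_k=(\mathbb E_k\zeta^{q'})^{1/q'}$ and $\zeta^*=\sup_k\zeta_k$. Doob's inequality in $L^{r'/q'}$ gives

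$$\|\zeta^*\|_{r'}^{q'}\le\frac{1-1/q}{1/r-1/q}\le2r,$$

so $\|\zeta^*\|_{r'}\le2r$. This includes the trivial case $r'=\infty$.

By the conditional Hölder inequality, (2), and $(1-\rho)^{1/q}\le1-\rho/q$,

$$\mathbb E[\zeta e_k^2]\le\mathbb E[\zeta_kX_k],\qquad\mathbb E[\zeta_{k+1}X_{k+1}]\le\Big(1-\frac\rho q\Big)\mathbb E[\zeta_kX_k]+V\mathbb E[\zeta^*\Delta_k^2].$$

Since $X_0=0$, it follows that

$$\mathbb E\Big[\zeta\sum_{k\le n}e_k^2\Big]\le\frac{qV}\rho\,\mathbb E\Big[\zeta^*\sum_{k<n}\Delta_k^2\Big].$$

Hölder's inequality and duality prove (A.11).

Put $Y_n=F+A\sum_{k<n}e_k^2$ and $Y=\sup_nY_n$. Summing (A.4) gives

$$\Phi(x^n)+\sum_{k<n}\Big(\frac{3\Delta_k^2}{16\eta_k}+\eta y_{k+1}^2\Big)\le Y_n. \tag{A.12}$$

The additional step-size condition says that $2ArqV/\rho\le1/(8\eta)$. Hence (A.11) and (A.12) give $\|Y_{n+1}\|_r\le F+\frac23\|Y_n\|_r$. By induction and monotone convergence, $\|Y\|_r\le3F$.

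Take $\overline\Phi=1+\max\mathcal V$. If $\Phi(x^{k+1})>\overline\Phi$, then $h_k=1$ and $s(x^{k+1})\ge c(1+Y)^{-\varsigma}$. By (5) and (A.12),

$$\sum_k\ell_k\mathbf 1\{\Phi(x^{k+1})>\overline\Phi\}\le\frac{(1+Y)^\varsigma}c\sum_k\frac{\ell_k^2}{\eta_k}\le\frac9c(1+Y)^r.$$

Take expectations, add (A.10), and apply Lemma 4 to obtain (6). The last assertion follows by dominated convergence, since $\sup_j\|\widetilde x^j-x^*\|\le\mathcal L$. ∎

## A.3 PROOF OF THEOREM 2 (RATE)

Suppose that $s(x^{k+1})>\delta$ and $\eta_k\ge\underline\eta$. By (5) and (4),

$$D_k\ge\underline\eta\,s(x^{k+1})^2/9,\qquad h_k\le(s(x^{k+1})/c)^{1/\vartheta}.$$

The estimate (A.9) holds for every $q\ge2$, and $2-(1-\kappa)/\vartheta\ge0$. Therefore

$$J_k\ge\min\left\{\frac{\underline\eta c^2}{18}\Big(\frac\delta c\Big)^{2-\frac{1-\kappa}\vartheta},\ \frac1{2T}\Big(\frac{T\underline\eta\delta^2}9\Big)^\kappa\right\}.$$

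Lemma 3 bounds the expected number of these indices by the first term of (7).

Next, $\widehat\pi_{k+1}$ is a convex combination of the $\|v^j\|^2$, $j\le k$, with weights at most $\nu^{k-j}$. Hence

$$\sqrt{\widehat\pi_{k+1}}\le\Gamma+\Big(\sum_{j\le k}\nu^{k-j}e_j^2\Big)^{1/2}.$$

If $\eta_k<\underline\eta$, the inner sum exceeds $(\Gamma+\varepsilon)^2$. Lemma 2 gives $\mathbb E\sum_je_j^2\le2F/\eta$. Summing Markov's inequality over $k$ yields the last term of (7).

The stated SARAH parameters satisfy (3), because $bp\ge1$. They give

$$\kappa=\frac1{\log(1/\delta)},\qquad\delta^{-\kappa}=e,\qquad K=O(1/\kappa),\qquad T=O(\sqrt N/\kappa),\qquad1/\underline\eta=O(q).$$

Thus (7) is $O(q\kappa^{-1}\delta^{-(2-1/\vartheta)}+\sqrt N\kappa^{-2})$.

The first $k\ge1$ with $s(x^k)\le\delta$ is a stopping time, and it exceeds the count in (7) by at most one. The initial gradient costs $N$. Each later iteration has conditional expected cost at most $pN+2b=3b$. The complexity bound follows. ∎

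## A.4 PROOF OF THEOREM 3 (LOWER BOUND)

The domain is a nearly flat loop followed by an exit segment. Estimation errors repeatedly move the iterate from the exit back onto the loop.

**Construction.** We may assume $\vartheta\ge0.9$. For small $\sigma>0$, put

$$\phi=L/16,\qquad a=\phi^2/32,\qquad w=\sigma^{1/3},\qquad H=\sigma^{(1-\vartheta)/\vartheta}\ge\sigma^{1/9}.$$

We take $\sigma$ so small that $10\sqrt\sigma\le\phi w/100$ and $30w\le H$.

Let $P_1,P_2,P_3$ be the consecutive closed segments joining

$$(w,\phi w),\quad(H,\phi H),\quad(0,H),\quad(0,0).$$

Their union $P$ has length at most $4H$. Let $Q=(0,H]\times\{0\}$.

On $P$, let $g$ be $\sigma$ times the arc length remaining to the origin. On $Q$, let $g(t,0)=-\sigma t-at^2/2$. Elsewhere let $g=+\infty$. Take

$$f_1(x)=-f_2(x)=\tfrac L4(x_1+x_2)^2,\qquad x^0=(0,0).$$

Then $f=0$, $e_k=\|v^k\|$, $\eta_k=1/(1+e_k)$ and $F\le1$. We omit the additive constant that normalizes $\Phi$.

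Every point of $P$ has a feasible direction of slope $-\sigma$. Every $(t,0)\in Q$ with $t<H$ has one of slope $-(\sigma+at)$. This bounds the norms of regular subgradients, and hence of limiting subgradients, below by $\sigma$ and $\sigma+at$ respectively.

Since $(\sigma H)^\vartheta=\sigma$, we have $|g|^\vartheta\le4\sigma$ on $P$ and $|g(t,0)|^\vartheta\le\sigma+t$ on $Q$. Thus (4) holds with $c=a$, $\varsigma=0$, and the two levels $0$ and $g(H,0)$.

**One-step estimates.** Let $t_k$ be the first coordinate of $x^k$ if $x^k\in Q$, and let $t_k=0$ otherwise. Since $P\subset\{x_2\ge\phi x_1\}$,

$$t_{k+1}\le t_k+2\Delta_k/\phi. \tag{A.13}$$

The proximal inequality gives

$$\Delta_k^2\le4\big(g(x^k)-g(x^{k+1})\big)+4e_k^2\le20\sigma+2at_{k+1}^2+4e_k^2. \tag{A.14}$$

Taking square roots and inserting (A.13), we find

$$\Delta_k\le\phi w/100+\phi t_k/2+4e_k. \tag{A.15}$$

Put $n_k=w+t_k+e_k$. As $e_{k+1}\le e_k+L\Delta_k$, these estimates give $n_{k+1}\le(10/\phi)n_k$.

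We may assume $\mathbb E\sum_k\Delta_k<\infty$, since otherwise there is nothing to prove. Refreshes occur infinitely often a.s., and at a refresh $s(x^{k+1})\le\Delta_k$. Since $s\ge\sigma$ away from $(H,0)$, we have $t_k=H$ infinitely often a.s.

Call $k$ a *reset time* if $t_k\le w$ and $v^k=0$. The next two claims also apply at stopping times, by conditioning on their values.

**Claim 1.** *Let $k_0$ be a reset time, and let $k_1$ be the first $k\ge k_0$ with $t_{k+1}>w$. Given $\mathcal F_{k_0+1}$, the following hold with probability at least $1/2$:*

- *$n_k\le3w$ for $k_0\le k\le k_1$, and $t_{k_1+1}\le3w$;*
- *if $x^{k_0}\in P_1$, then $\sum_{k=k_0}^{k_1}\Delta_k\ge H/2$.*

*Proof.* Let $\Sigma=\sum_{k=k_0}^{k_1\wedge n}e_k^2$ for a finite $n\ge k_0$. Expectations of $\Sigma$ are conditional on $\mathcal F_{k_0+1}$. The estimator satisfies

$$\mathbb E_{k+1}e_{k+1}^2\le\tfrac12(e_k^2+L^2\Delta_k^2),$$

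and $\{k<k_1\}\in\mathcal F_{k+1}$. Sum over $k_0\le k<k_1\wedge n$ and telescope the first inequality of (A.14):

$$\mathbb E\Sigma\le L^2\big(20\sigma+2aw^2+4\mathbb E\Sigma\big).$$

Hence $\mathbb E\Sigma\le L^2\phi^2w^2/5$. Let $n\to\infty$. By Markov's inequality, with probability at least $1/2$ we have $e_k\le\phi w/100$ for all $k_0\le k\le k_1$.

On this event, the first assertion follows from (A.13) and (A.15). Steps starting in $P$ have length at most $\phi w/20$. Such a step cannot go from $P_1$ to $P_3\cup Q$, or from $P_2$ to $Q$. A path starting in $P_1$ must therefore visit a point of $P_2$ within distance $w$ of $P_3$. Its second coordinate increases by at least $H-w-\phi H\ge H/2$. ∎

**Claim 2.** *There is $p_0=\exp(-O(L^{-1}\log L^{-1}))\le1/2$ with the following property. Suppose that $x^{k_0}=(t,0)$ with $w<t\le H/10$. Given $\mathcal F_{k_0}$, with probability at least $p_0$ the run reaches a reset time in $P_1$, with $n_k\le5t$ until then.*

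*Proof.* Prescribe the following draws. Refresh at $k_0$. Then use index $2$ without refreshing while the iterate is in $Q$, and refresh once it has left. Each draw has probability at least $1/4$. While the iterate is in $Q$,

$$v^k=-8\phi(t_k-t)(1,1).$$

Suppose that $t\le t_k\le3t$. Then $e_k\le12\phi t_k$ and $\eta_k\ge1/2$, and (A.15) gives $\Delta_k\le t_k/2$. If $x^{k+1}\in Q$, it is interior to $Q$, so

$$t_{k+1}-t_k=\eta_k\big(\sigma+at_{k+1}+8\phi(t_k-t)\big).$$

The first increment is at least $at/2$. Thereafter $t_k-t$ grows by a factor of at least $1+4\phi$ per step. Within $O(\phi^{-1}\log\phi^{-1})$ steps, the iterate has therefore left $Q$ or satisfies $2t\le t_k\le3t$.

In the latter case it leaves $Q$ at the next step. Suppose instead that $x^{k+1}=(t',0)$. Then $w<t'<H$ and $t_k-t\ge t'/3$. Replacing this point by $(t',\phi t')\in P_1$ changes the proximal objective by at most

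$$5\sigma+\frac{at'^2}2-\frac83\phi^2t'^2+\phi^2t'^2<0,$$

which contradicts minimality.

The step leaving $Q$ has length at most $t_k/2$. Its endpoint has positive first coordinate and norm below $H/2$, so it lies in $P_1$. The final refresh makes this a reset time. Throughout, $n_k\le w+3t+36\phi t\le5t$. ∎

**Counting the circuits.** Put $\Lambda=500/\phi^2$, and let $j^*$ be the largest integer with $\Lambda^{j^*+1}w\le H/2$. Then

$$j^*\ge\frac{2\log(1/\sigma)}{9\log\Lambda}-3,$$

which is positive for small $\sigma$.

Start from the reset time $\theta_0=0$. If $\theta_i<\infty$, let $\tau_{i,j}$ be the first later time with $n_k>\Lambda^jw$, for $1\le j\le j^*+1$. These times are a.s. finite. Let $\theta_{i+1}$ be the first reset time after $\tau_{i,1}$, or $\infty$ if there is none.

At $k=\tau_{i,j}$ with $j\le j^*$, the one-step estimates give

$$n_k\le(10/\phi)\Lambda^jw,\qquad t_{k+1}\le\Lambda^{j+1}w/5\le H/10.$$

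Apply Claim 2 at time $k+1$, or use a single refresh if $t_{k+1}\le w$. With conditional probability at least $p_0$, a reset time then occurs before $\tau_{i,j+1}$. Consequently,

$$\mathbb P(\theta_{i+1}=\infty\mid\theta_i<\infty)\le(1-p_0)^{j^*},\qquad\text{so}\qquad\sum_i\mathbb P(\theta_i<\infty)\ge e^{p_0j^*}.$$

From each finite $\theta_i$, apply Claim 1, then Claim 2, then Claim 1 again. With conditional probability at least $p_0/4$, the run travels a distance of at least $H/2$ while $n_k\le15w$, and hence before $\tau_{i,1}$. Therefore

$$\mathbb E\sum_k\Delta_k\ge\frac{p_0H}8e^{p_0j^*}\ge\frac{p_0}{8e^3}\,\sigma^{\frac{1-\vartheta}\vartheta-\frac{2p_0}{9\log\Lambda}}.$$

If the absolute constant $C$ is large enough, the hypothesis on $\vartheta$ makes the exponent negative. Letting $\sigma\to0$ proves the theorem. ∎
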